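# A Short Correctness Proof for an Online Linear Arithmetic Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rueß and Shankar gave a simplex-based procedure that decides conjunctions of linear equalities, inequalities and disequalities over the rationals, one literal at a time. Their main theorem says that it terminates, preserves solutions, and halts without a contradiction only in a satisfiable state. We give a short, self-contained proof. It applies to their procedure with some slips in the printed definitions corrected, and with pivots chosen by Bland's rule, as they intend. The invariant is that one solution makes every slack variable positive, except those recorded as zero. A single lemma about a line segment carries this invariant through all the shortcuts that the procedure takes, and a small perturbation turns the solution into a model.

## 1 Introduction

Program verifiers and theorem provers rely on arithmetic solvers that receive literals one at a time and report the equalities that follow from them. The procedure *process* of Rueß and Shankar [8] is such a solver for rational linear arithmetic. Its correctness theorem [8, Theorem 1] has three parts:

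1. It is *progressive*: every run is finite.
2. It is *conservative*: no step changes the solutions, except to give values to new variables.
3. It is *canonizing*: a state to which no rule applies is either the contradiction $\bot$ or satisfiable.

The third part is the delicate one. Disequalities are tested only syntactically, so the procedure must notice every slack variable that is forced to be zero. Yet to save pivots it searches only part of the tableau. It leaves out rows with a positive constant, unbounded rows, and rows out of reach of the last change, and sometimes it skips the search altogether. In [8] these shortcuts are justified separately, through an equivalence relation on tableaux and arguments about the rows on which a maximization can pivot. A model is then built variable by variable, using further maximizations.

We show that all the shortcuts are instances of one step: *rows that are strictly positive at some solution may be set aside* (Lemma 2). To justify a shortcut it is then enough to write down such a solution. We never have to follow the course of a maximization, and we use neither duality nor Farkas' lemma. Every fact needed is proved below, including the termination of Bland's rule. Our corrections to the printed rules are listed in Section 3.

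**Related Work.** The procedure and the names of its rules come from [8], which builds on Nelson's thesis [7] and on Simplify [4]. Stuckey [10] detects implicit equalities incrementally, and Van Hentenryck and Graf [12] exclude them by a lexicographic solved form. The solver of Dutertre and de Moura [5] does not keep them explicit. Bromberger and Weidenbach [2] recover them by making inequalities strict and extracting infeasible subsystems, and Thiemann [11] has formalized this on top of Farkas' lemma and a verified simplex algorithm. These works analyze other algorithms, and we know of no earlier proof for *process* besides [8].

Our ingredients are classical. Lemma 1 is due to Bland [1], and its proof follows Chvátal [3]. Convex combinations are the usual way to find a point at which all inequalities other than the implicit equalities are strict [9, Chapter 8]. The independence of disequalities, which underlies Section 7, is treated by Lassez and McAloon [6]. Our contribution is the reduction of the analysis of *process* to Lemma 2.

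## 2 Preliminaries

Expressions are linear, with rational coefficients. We write $c(a)$ for the constant term of $a$ and $\kappa(a,v)$ for its coefficient of $v$. The variables are totally ordered, and each is either *unrestricted* or *slack*. Some slack variables are *zero-slack*. An assignment gives rational values to the finitely many variables in use. It is a *solution* of a set of literals if it satisfies them, is nonnegative on slack variables, and vanishes on zero-slack variables.

A *solved form* $S$ is a set of *rows* $u=S(u)$ whose left sides are distinct variables that occur on no right side. The left sides are *dependent*, and all other variables are *independent*. Substituting the rows into $a$ gives $S[a]$. The row $\mathit{solve}(v)(s=e)$ is the equation $s=e$ solved for $v$. The *composition* $S\circ\{v=e\}$ substitutes $e$ for $v$ in $S$ and adds the row $v=e$. Solving and composing replace a system of equations by an equivalent one.

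A *tableau* is a solved form in slack variables. It is *feasible* if all its constants are nonnegative. A *zero row* is a row with constant $0$. A *zero-tableau* $Z$ is a list of zero rows in which every variable with a positive coefficient on a right side is zero-slack or occurs in an earlier row. A variable is *dead* if it is zero-slack or occurs in $Z$, and *live* otherwise. By induction along the list, the solutions of $Z$ are exactly the assignments that are nonnegative on slack variables and vanish on dead ones.

A *pair* $T;Z$ consists of a feasible tableau and a zero-tableau such that $T\cup Z$ is a solved form and no left side of $T$ is dead. We never solve for a dead variable. The *basic solution* of a pair sets all independent variables to $0$.

We write $a\equiv0\ (Z)$ if $c(a)=0$ and all variables of $a$ are dead. For an expression $a$ in independent slack variables, say that $v$ *improves* $a$ if $v$ is live and $\kappa(a,v)>0$. Call $a$ *maximized* if no variable improves it; then $a\le c(a)$ in every solution. Call $a$ *minimized* if $-a$ is maximized.

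**Pivoting.** The *edge* of a live independent slack variable $v$ is obtained from the basic solution by raising $v$ and updating the dependent variables. Its points are solutions as long as $v$ is at most

$$G(v)=\min\{-c(T(u))/\kappa(T(u),v) : \kappa(T(u),v)<0\},$$

where $\min\emptyset=\infty$. Call $v$ *unbounded* if $G(v)=\infty$, and call $a$ *unbounded* if an unbounded variable improves it. Composing with a row $v=e$ adds $\kappa(T(u),v)\,c(e)$ to the constant of row $u$. Hence

$$T\circ\{v=e\}\ \text{ is feasible whenever }\ 0\le c(e)\le G(v).\tag{1}$$

If $a$ is neither maximized nor unbounded, a *Bland step* takes the least $v$ that improves $a$ and the least $u$ that attains $G(v)$. It removes row $u$, solves it for $v$, composes, and substitutes into $a$. We say that $v$ *enters* and $u$ *leaves*. The step keeps the solutions, keeps feasibility by (1), and raises $c(a)$ by $\kappa(a,v)G(v)\ge0$.

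**Lemma 1 (Bland).** *There is no infinite sequence of Bland steps.*

*Proof.* The set of dependent variables determines the tableau and the current form of $a$, so an infinite sequence contains a cycle. On the cycle $c(a)$ is constant, so every step has $G(v)=0$ and the basic solution stays fixed. Call a variable *moving* if it enters, and hence also leaves, on the cycle. Moving variables are $0$ in the basic solution. Let $t$ be the greatest of them.

Let $a_1$ be the form of $a$ when $t$ enters. Its coefficient of $t$ is positive, and those of the other moving variables are nonpositive. Now take a step at which $t$ leaves and $s$ enters, and let $\sigma$ be the point with $s=1$ on the edge of $s$. It satisfies the equations and $s$ improves $a$, so $a_1(\sigma)>c(a_1)$.

On the other hand, $\sigma(t)<0$. Every other moving variable is nonnegative at $\sigma$, or it would have left in place of $t$. The remaining variables of $a_1$ are independent throughout the cycle and vanish at $\sigma$. Thus $a_1(\sigma)<c(a_1)$, a contradiction. ∎

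The operation $\mathit{max0}(a,T)$ performs Bland steps until the expression is maximized, is unbounded, or has a positive constant. It returns the final expression and tableau.

**Positive Solutions.** A solution is *positive* if it is strictly positive on every live slack variable. A pair is *0-closed* if it has a positive solution. By averaging solutions, this is equivalent to the condition of [8] that no live slack variable is forced to be zero. A *closure* of a system is a 0-closed pair with the same solutions. When a fresh slack variable comes into use, a positive solution extends to it by the value $1$, or $0$ if it is zero-slack.

**Lemma 2.** *Let $T;Z$ be 0-closed, and let $B$ be a tableau whose left sides are live and do not occur in $T;Z$. Suppose that $T\cup B\cup Z$ has a solution $q$ that is strictly positive on the left sides of $B$. Then it has a positive solution.*

*Proof.* Take a positive solution of $T;Z$ and reset its values on the left sides of $B$ so that $B$ holds. The resulting assignment $p$ satisfies all the equations, vanishes on dead variables, and is positive on all live slack variables except possibly those left sides. The same is true of $(1-\varepsilon)q+\varepsilon p$ for $0<\varepsilon<1$. For small rational $\varepsilon$ this point is also positive on the left sides of $B$, because $q$ is. ∎

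We call such a $q$ a *witness* for $B$.

## 3 The Online Procedure

**Configurations.** A configuration is $\bot$ or has the form $\Gamma;R;T;Z;D;W$, where:

- $\Gamma$ is a finite set of unprocessed literals $a\ge0$, $a=0$ or $a\ne0$ in unrestricted variables.
- $T;Z$ is a 0-closed pair.
- $R$ consists of rows with unrestricted left sides, and $S=R\cup T\cup Z$ is a solved form.
- $D$ is a finite set of disequalities.
- $W$ logs, for each slack variable, the input expression that it names.

Initially everything but $\Gamma$ is empty, and new literals may be put into $\Gamma$ at any time. A configuration stands for the constraint $\Gamma\cup S\cup D$. Counting $W$ as well would change nothing: each entry either follows from $S$, or defines a discarded variable by an expression that $S$ forces to have the right sign.

**Inference Rules.** In Figure 1, $a'=S[a]$, while $w$ is a fresh live slack variable and $z$ is a fresh zero-slack variable. Each rule but the last removes its literal from $\Gamma$. If a subroutine returns $\bot$, so does the rule. Otherwise the returned pair replaces $T;Z$ and is substituted into the right sides of $R$.

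| Rule | Literal | Condition | Action |
|---|---|---|---|
| AddIneqR | $a\ge0$ | $a'$ contains an unrestricted $y$ | $R:=R\circ \mathit{solve}(y)(w=a')$ |
| AddIneqT | $a\ge0$ | $a'$ has only slack variables | $\mathit{addineq}(w=a')$ |
| DeleteEq | $a=0$ | $a'\equiv0\ (Z)$ | none |
| AddEqR | $a=0$ | $a'$ contains an unrestricted $y$ | $R:=R\circ \mathit{solve}(y)(a'=0)$ |
| AddEqT | $a=0$ | $a'$ has only slack variables | $\mathit{addeq}(z=\pm a')$, with $c(\pm a')\le0$ |
| AddDisEq | $a\ne0$ | | add $a\ne0$ to $D$ |
| Contrad | | $S[b]\equiv0\ (Z)$ for some $b\ne0$ in $D$ | $\bot$ |

**Fig. 1.** The rules of *process*.

**Corrections.** Our definitions correct the following points in the text of [8].

1. Pivots follow Bland's rule, which [8] names as the intended one. The printed definition instead minimizes over all columns, whatever expression is being maximized. For $T=\{u_1=1-v_1,\ u_2=2-v_2\}$ and $a=v_2-1$, it exchanges $u_1$ and $v_1$ forever.
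2. The operation *max0* stops at a maximized expression, and FeasibleNonzero (Figure 2) includes the unbounded case. The prose of [8] assumes both. Without the latter, no rule adds $w=v_1-v_2$ to the empty tableau.
3. The relation $a\equiv0\ (Z)$ requires a zero constant, dead variables are ignored in all sign tests, and AddEqT logs $z=\pm a$.
4. In Section 6, a row moved to $Z$ leaves the tableau. Rows set aside are taken from the updated tableau and are afterwards rewritten by substitution. The search for affected rows stops when it finds no new one.

**Correctness.** The theorem holds for every order in which applicable rules are fired.

**Theorem 1.** *The system process, as specified in Figures 1–3 and Section 6, takes configurations to configurations and is progressive, conservative and canonizing.*

*Proof.* By Propositions 1 and 2 below, each subroutine returns either $\bot$ or a 0-closed pair. The other rules leave $T;Z$ alone, and composition keeps $S$ in solved form. So the rules produce configurations. Each step consumes a literal or yields $\bot$, so the system is progressive.

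In the presence of $S$ we have $a=a'$. The literal $a'\ge0$ holds exactly when some admissible value of $w$ gives $w=a'$, and likewise for $a'=0$ and $z=\pm a'$. An expression that is $\equiv0\ (Z)$ vanishes in every solution. With Propositions 1 and 2, these facts show that each rule is conservative.

Some rule applies to every literal. So an irreducible configuration other than $\bot$ has $\Gamma=\emptyset$, and Contrad does not apply to it. It is satisfiable by Proposition 5. ∎

## 4 Adding an Inequality

The subroutine $\mathit{addineq}(w=a)$ receives a 0-closed pair $T;Z$ and an expression $a$ in its independent slack variables. In Figure 2, $(a',T')=\mathit{max0}(a,T)$. The operation *incZeroes* is defined in Section 6. It composes a row into a 0-closed pair and, if the composition is feasible, returns a closure of it (Proposition 4).

| Rule | Condition | Result |
|---|---|---|
| Maximize | $c(a)<0$, $a$ maximized | $\bot$ |
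| Unbounded | $c(a)<0$, an unbounded $v$ improves $a$ | $T\circ \mathit{solve}(v)(w=a);Z$ |
| Pivot | $c(a)<0$, $a$ neither maximized nor unbounded | do a Bland step and repeat |
| Minimize | $c(a)\ge0$, $a$ minimized | $T;Z$ |
| FeasibleZero | $c(a)\ge0$, $a$ not minimized, $a'$ maximized, $c(a')=0$ | $\mathit{incZeroes}(T';Z)(w=a')$ |
| FeasibleNonzero | $c(a)\ge0$, and $c(a')>0$ or $a'$ unbounded in $T'$ | $T\circ\{w=a\};Z$ |

**Fig. 2.** The rules of *addineq*.

**Proposition 1.** *Every run of addineq returns one of the following:*

- *$\bot$, in which case $T;Z$ implies $a<0$;*
- *a closure of $T;Z$, in which case $T;Z$ implies $a\ge0$;*
- *a closure of $T\cup Z\cup\{w=a\}$.*

*Proof.* The conditions are exhaustive. Bland steps keep the solutions, and hence 0-closedness, and there are finitely many by Lemma 1. Maximize and Minimize give the first two outcomes. FeasibleZero gives the third by Proposition 4.

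For Unbounded and FeasibleNonzero, the result is equivalent to $T\cup Z\cup\{w=a\}$. It is feasible by (1) or because $c(a)\ge0$, respectively. In both cases $T;Z$ has a solution with $a>0$: a distant point on an unbounded edge, or the basic solution of $T';Z$. Giving $w$ the value of $a$ yields a witness for $\{w=a\}$, so the result is 0-closed by Lemma 2. ∎

## 5 Adding an Equality

The subroutine $\mathit{addeq}(z=e)$ receives a 0-closed pair and an expression $e$ in its independent slack variables, with $c(e)\le0$. For a live variable $v$ of $e$, the row $r_v=\mathit{solve}(v)(z=e)$ has constant $t_v=-c(e)/\kappa(e,v)$.

| Rule | Condition | Result |
|---|---|---|
| EqDelete | $e\equiv0\ (Z)$ | $T;Z$ |
| Eq0 | $c(e)=0$, $v$ is a live variable of $e$ | $\mathit{incZeroes}(T;Z)(r_v)$ |
| EqMax | $c(e)<0$, $e$ maximized | $\bot$ |
| EqSwap | $c(e)<0$, $v$ improves $e$, $t_v\le G(v)$ | $\mathit{incZeroes}(T;Z)(r_v)$ |
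| EqPivotUp | $c(e)<0$, $e$ not unbounded, $G(v)\le t_v$ for the least $v$ improving $e$ | do a Bland step and repeat |

**Fig. 3.** The rules of *addeq*.

**Proposition 2.** *Every run of addeq returns one of the following:*

- *$\bot$, in which case $T;Z$ implies $e<0$;*
- *a closure of $T;Z$, in which case $T;Z$ implies $e=0$;*
- *a closure of $T\cup Z\cup\{z=e\}$.*

*Proof.* The conditions are exhaustive when $c(e)\le0$; note that EqSwap applies if $c(e)<0$ and $e$ is unbounded. EqPivotUp keeps the solutions, keeps $c(e)\le0$ because $G(v)\le t_v$, and fires finitely often by Lemma 1. EqMax and EqDelete give the first two outcomes. In Eq0 and EqSwap we have $0\le t_v\le G(v)$, so (1) and Proposition 4 give the third. ∎

## 6 Finding the Implicit Equalities

Two mutually recursive operations search a tableau $A$ of zero rows for variables that are forced to be zero.

The operation $\mathit{aside}(A,B;Z)$ takes a pair $A\cup B;Z$ with $A$ and $B$ disjoint. It computes $A';Z'=\mathit{FindZeroes}(A;Z)$, substitutes the rows of $A'$ and $Z'$ into $B$ to obtain $B'$, and returns $A'\cup B';Z'$.

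The operation $\mathit{FindZeroes}(A;Z)$ has three cases.

1. If $A$ is empty, return $A;Z$.
2. If the set $B$ of rows whose right sides are unbounded in $A$ is nonempty, return $\mathit{aside}(A-B,B;Z)$.
3. Otherwise choose a row $u=e$ and let $(e',A')=\mathit{max0}(e,A-\{u=e\})$. If $e'$ is unbounded in $A'$, return $\mathit{FindZeroes}(A'\cup\{u=e'\};Z)$. If not, append $u=e'$ to $Z$ to obtain $Z'$, and return $\mathit{FindZeroes}(A';Z')$.

Lemma 2 applies to *aside* as follows.

> (∗) If $\mathit{FindZeroes}(A;Z)$ is a closure of $A;Z$ made of zero rows, and $A\cup B;Z$ has a witness for $B$, then $\mathit{aside}(A,B;Z)$ is a closure of $A\cup B;Z$.

Indeed, substituting zero rows changes no constant of $B$, and the left sides of $B$ do not occur in $A';Z'$. So the result is a pair. Its solutions are those of $A'\cup B\cup Z'$, which are those of $A\cup B\cup Z$. Lemma 2 for $A';Z'$ and $B$ supplies a positive one.

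**Proposition 3.** *For a pair $A;Z$ of zero rows, FindZeroes terminates and returns a closure of $A;Z$ made of zero rows.*

*Proof.* We use induction on the number of rows of $A$. In case 1, set the live variables to $1$ and the dead ones to $0$.

In case 2, set the live independent slack variables that are unbounded in $A$ to $1$, and the other independent variables to $0$. Every row is then nonnegative and every row of $B$ is positive. This is a witness for $B$, so (∗) applies.

In case 3, pivoting keeps the solutions and keeps all constants zero, so $e'$ is unbounded or maximized. If it is unbounded in $A'$, it is also unbounded in $A'\cup\{u=e'\}$, and the next call falls under case 2. If it is maximized, $Z'$ is a zero-tableau. Then $A';Z'$ is a pair with the same solutions, and $A'$ has fewer rows than $A$. ∎

The incremental operation $\mathit{incZeroes}(T;Z)(r)$ searches only the rows that the new row $r$ may affect. It forms $T'=T\circ\{r\}$ and returns $\mathit{aside}(A,T'-A;Z)$. Here $A$ is the least set of zero rows of $T'$ with two properties:

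- It contains the zero rows of $T'$ that are not rows of $T$.
- If a live variable has a negative coefficient in a row of $A$, then $A$ contains every zero row of $T'$ in which that variable has a positive coefficient.

**Proposition 4.** *If $T;Z$ is 0-closed and $T';Z$ is a pair, then incZeroes returns a closure of $T';Z$.*

*Proof.* By Proposition 3 and (∗), we need only a witness for $T'-A$. Let $p$ be a positive solution of $T;Z$, and let $N$ be the set of live variables with a negative coefficient in some row of $A$. Give each independent variable $v$ of $T';Z$ the value $0$ if $v\in N$, and $\varepsilon p(v)$ otherwise. The dead variables then vanish, and there are three kinds of rows.

- A row of $A$ is nonnegative, since its negative terms vanish.
- A zero row $u=e$ outside $A$ is a row of $T$ and has no positive coefficient on $N$. Its value is therefore at least $\varepsilon\, e(p)=\varepsilon\, p(u)>0$.
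- Any other row has a positive constant, and so is positive for small $\varepsilon>0$. ∎

*Example 1.* Add $w=v_2-v_1$ to $\{u_1=v_1-v_2,\ u_2=v_3-v_1,\ u_3=1-v_3\}$. One Bland step replaces the first row by $v_2=v_1-u_1$ and the new equation by $w=-u_1$. Then $A=\{w=-u_1\}$, and this row moves to $Z$. The other three rows are never searched. The point $u_1=0$, $v_1=1/4$, $v_3=1/2$ is a witness for them.

## 7 Model Generation

**Proposition 5.** *If a configuration has $S[a]\not\equiv0\ (Z)$ for every $a\ne0$ in $D$, then $S\cup D$ has a solution.*

*Proof.* Start from a positive solution of $T;Z$, with the left sides of $R$ set so that $R$ holds. Suppose it violates a disequality $a\ne0$. Since $S[a]$ vanishes there but $S[a]\not\equiv0\ (Z)$, some live variable $y$ occurs in $S[a]$.

Raise $y$ by $\varepsilon>0$ and update the dependent variables. The dead variables do not move, and $a$ takes the value $\varepsilon\,\kappa(S[a],y)\ne0$. For small $\varepsilon$ the solution stays positive, and the disequalities that it already satisfied remain true. Repeat until none is violated. ∎

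This completes the proof of Theorem 1. Taking $D=\{a\ne0\}$ also shows that equality propagation is complete.

**Corollary 1.** *In every configuration other than $\bot$, $S$ implies $a=0$ if and only if $S[a]\equiv0\ (Z)$.*

## 8 Conclusions

The correctness of the Rueß–Shankar procedure, with the corrections of Section 3, rests on two elementary facts: Bland's rule does not cycle, and rows that are positive at some solution may be set aside. The second is applied with three explicit witnesses, in Propositions 1, 3 and 4. It accounts for every place where the procedure shortens or skips its search for implicit equalities. The positive solution that it maintains yields both models and complete equality propagation. The construction of formal refutations [8, Theorem 2] is a separate result that Theorem 1 does not use, and we have not revisited it.
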